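# Discovering Conjunctive Features for Large MDPs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature expansion methods such as Batch-iFDD search for a few useful conjunctions among exponentially many, with no guarantee that the search ends quickly. This paper gives a polynomial-time method that is valid under every state distribution and for conjunctions of every length. The method predicts several noisy signals together and multiplies its own predictions by base features. If the signals are well-conditioned combinations of $k$ unknown conjunctions, the search cannot stall before it has learned them. Under a standard cryptographic assumption the rank condition is sharp: rank $k-O(1)$ suffices and rank $k-\omega(1)$ does not. A single signal suffices if it is observed exactly and has generic weights. As a consequence, linear MDPs with unknown conjunctive features can be solved online in polynomial time, without an optimization oracle, when their transitions are nondegenerate or their reward weights are generic.

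## 1 Introduction

A state with $n$ binary variables admits $3^n$ conjunctive features, of which a good representation may need only a few. Batch-iFDD [Geramifard *et al.*, 2013] looks for them by adding, at each step, the conjunction of two current features that best correlates with the Bellman error. Its analysis bounds the gain from a step when a sufficiently correlated candidate exists. It leaves open whether such a candidate exists, and hence whether $k$ relevant conjunctions can be exploited in time polynomial in $n$ and $k$.

Later work has not settled this. Sparse methods take time polynomial in the size of the pool [Painter-Wakefield and Parr, 2012; Hao *et al.*, 2021; Golowich *et al.*, 2024], which is already quasi-polynomial for conjunctions of logarithmic length. Representation learning for low-rank MDPs handles exponential feature classes by assuming an oracle that optimizes over them [Agarwal *et al.*, 2020; Uehara *et al.*, 2022].

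Supervised learning meets the same obstacle. Efficient algorithms choose their own inputs [Schapire and Sellie, 1996] or rely on special distributions [Kalai *et al.*, 2009; Abbe *et al.*, 2021]. For random examples from arbitrary distributions, the algorithms of Klivans and Servedio [2004] for DNF formulas and of Diakonikolas *et al.* [2025] for agnostic learning of conjunctions take time $2^{\tilde O(n^{1/3})}$. Polynomial time is impossible for DNF formulas under a cryptographic assumption [Daniely and Vardi, 2021].

This hardness concerns a single target, whereas an agent observes many signals, including each bit of the next state. Predicting such signals has long been used to improve representations [Sutton *et al.*, 2011]. We prove that it can remove the computational barrier. The contributions are:

1. An algorithm, Joint-iFDD, that learns combinations of $k$ conjunctions in polynomial time under every distribution, given noisy targets of rank $k-O(1)$ (Theorem 3.1).
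2. A matching hardness result at rank $k-\omega(1)$ (Theorem 3.5).
3. A polynomial-time, distribution-free learner for one exactly observed target with generic weights (Theorem 3.6).
4. Polynomial-time batch policy evaluation and online control with unknown conjunctive features (Corollary 4.1 and Theorem 4.2).

Several ingredients are borrowed. The update loop and its termination proof are those of multicalibration [Hébert-Johnson *et al.*, 2018], in the low-degree form of Gopalan *et al.* [2022]. The new step is Lemma 3.3, which shows that their stopping condition forces accurate prediction of conjunctions. Rank conditions on multiple outputs were used to learn two-layer networks under symmetric inputs [Ge *et al.*, 2019]. Perturbed weights were used by Kocaoglu *et al.* [2014] to learn sums of $k$ parities in time $\mathrm{poly}(n,2^k)$ under the uniform distribution.

## 2 Preliminaries

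This section fixes notation and presents the algorithm.

### 2.1 Reinforcement Learning

The state space is $\mathcal S=\{0,1\}^n$. Its coordinates may be arbitrary binary tests, such as thresholds on continuous variables. A fixed policy induces a transition operator $P$, a mean reward $R$, and a value function $V=R+\gamma PV$ with $\gamma\in[0,1)$. For a distribution $d$ on $\mathcal S$, write $\langle u,v\rangle=\mathbb E_d[uv]$ and $\|u\|^2=\langle u,u\rangle$. Norms of weight vectors carry a subscript.

### 2.2 Conjunctions and Targets

A *literal* is a state bit or its complement. A *conjunction* $\phi_f$ is the product of a set $f$ of literals on distinct bits, and the empty product is $1$. Let $\mathcal C_q$ be the collection of such sets with at most $q$ literals, so that $|\mathcal C_q|\le(2n+1)^q$.

The learner receives independent pairs $(s,y)$ with $s\sim d$ and $y\in[-1,1]^m$. The coordinates of $y$ are the *targets*, and $\bar y(s)=\mathbb E[y\mid s]$. A *predictor* is a map $g:\mathcal S\to[-1,1]^m$. By convention $g_0\equiv1$.

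**Definition** A predictor $g$ is *$(\tau,q)$-saturated* for $z:\mathcal S\to\mathbb R^m$ if
$$|\langle z_i-g_i,\ \phi_f\,g_l\rangle|\le\tau\qquad\text{for all }1\le i\le m,\ \ 0\le l\le m,\ \ f\in\mathcal C_q.\tag{1}$$

### 2.3 Joint-iFDD

The algorithm has an integer parameter $q\ge1$ and a tolerance $\tau$, which is a negative power of two. It starts with $g_1=\dots=g_m=0$ and repeats the following steps.

**1.** From a fresh batch, estimate each correlation $\mathbb E[(y_i-g_i)\phi_fg_l]$ to within $\tau/4$.

**2.** If every estimate has magnitude at most $3\tau/4$, return $g$.

**3.** Otherwise take the triple $(i,l,f)$ whose estimate has the largest magnitude. Replace $g_i$ by $g_i\pm\frac\tau2\phi_fg_l$, using the sign of the estimate, and clip the result to $[-1,1]$.

Batch-iFDD forms candidates by multiplying stored conjunctions. Joint-iFDD multiplies a current prediction by a short conjunction, so its pool never grows. For $q=1$ the pool has $(2n+1)(m+1)$ members. The output is stored as the list of updates, which evaluates $g$ at any state.

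## 3 Theoretical Results

Throughout, $\varepsilon,\delta,\sigma\in(0,1]$ and $B\ge1$. The learner knows the numerical parameters, but not the distribution, the conjunctions, or their weights.

**Assumptions**:

**A1.** There are conjunctions $\phi=(\phi_1,\dots,\phi_k)$ and a matrix $M\in[-B,B]^{m\times k}$ such that $\bar y=M\phi$.

**A2.** For an integer $0\le\Delta<k$, called the *deficit*, at least $k-\Delta$ singular values of $M$ are at least $\sigma$.

Assumption A2 concerns only the weights. The conjunctions may be long, rare, overlapping, or linearly dependent under $d$.

**Theorem 3.1** *Fix $\Delta$ and let $q=\Delta+1$. There is a tolerance with $1/\tau\le\mathrm{poly}(n,k,m,B,1/\sigma,1/\varepsilon)$ for which the following holds under Assumptions A1–A2, for every distribution $d$. With probability at least $1-\delta$, Joint-iFDD stops in time polynomial in these parameters and $\log(1/\delta)$, and*
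$$\|(M\phi)_i-g_i\|\le\varepsilon\qquad\text{for every }i.\tag{2}$$
*If $\Delta=0$, then in addition each conjunction has a weight vector $w_j$ with*
$$\|w_j\|_1\le\sqrt m/\sigma,\qquad\|\phi_j-w_j\cdot g\|\le\varepsilon.\tag{3}$$
*The conclusions remain true if A1 is weakened to $\mathbb E|\bar y_i-(M\phi)_i|\le\tau$ for every $i$.*

The proof has three parts. Lemma 3.2 shows that the algorithm reaches a saturated predictor. Lemma 3.3 shows that such a predictor is accurate on every combination of targets that involves few conjunctions. Lemma 3.4 shows that a small deficit leaves enough such combinations.

**Lemma 3.2** *With probability at least $1-\delta$, Joint-iFDD makes at most $4m/\tau^2$ updates and returns a predictor that is $(\tau,q)$-saturated for $\bar y$. Its running time is $\mathrm{poly}((2n+1)^q,m,1/\tau,\log(1/\delta))$.*

**Proof** The estimated variables lie in $[-2,2]$. By Hoeffding's inequality and a union bound, batches of polynomial size make all estimates in the first $4m/\tau^2+1$ rounds accurate. On this event, stopping implies Equation 1.

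When the algorithm updates, the chosen correlation has magnitude at least $\tau/2$ and has the estimated sign. Since $|\phi_fg_l|\le1$, the update lowers $\|\bar y_i-g_i\|^2$ by at least $2(\tau/2)^2-(\tau/2)^2=\tau^2/4$. Clipping cannot increase this error, because $|\bar y_i|\le1$. The sum of the squared errors starts at no more than $m$, which bounds the number of updates. Each update adds $O(\log(1/\tau))$ bits to the values of $g$. ∎

**Lemma 3.3** *Let $g$ be $(\tau,q)$-saturated for $z$. Suppose that $h=w\cdot z$ depends on the state only through the values of $q$ conjunctions, of any lengths. Let $W\ge1$ satisfy $\|w\|_1\le W$ and $|h|\le W$, and suppose $\kappa=2W^2\tau\le1$. Then*
$$\|h-w\cdot g\|\le3W(2n)^q\,\kappa^{1/2^{q+1}}.\tag{4}$$

**Proof** Put $p=w\cdot g$ and $e=h-p=\sum_iw_i(z_i-g_i)$. For a constant $c$ with $|c|\le W$, the function $c-p$ is a combination of $g_0,\dots,g_m$ with total absolute weight at most $2W$. Hence $|c-p|\le2W$, and Equation 1 gives
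$$|\langle e,\ \phi_f\,(c-p)\rangle|\le\kappa\qquad\text{for all }f\in\mathcal C_q.\tag{5}$$

For $1\le j\le q$, let $t_j(s)$ count the literals of the $j$th conjunction that are false at $s$. This function is a sum of at most $n$ literals, and it vanishes exactly where the conjunction holds.

For $J\subseteq\{1,\dots,q\}$, let $Z_J$ be the set of states at which precisely the conjunctions indexed by $J$ hold. These sets partition $\mathcal S$. On $Z_J$ the function $h$ equals a constant $c_J$, where we take $c_J=0$ if $Z_J$ is empty. Define
$$u_J=\prod_{j\notin J}t_j.$$
This function has three properties:

- It is a sum of at most $n^q$ conjunctions from $\mathcal C_q$, so $0\le u_J\le n^q$.
- It is at least $1$ on $Z_J$.
- It vanishes on $Z_K$ unless $K\subseteq J$.

Summing Equation 5 over the terms of $u_J$ gives $|\langle e,u_J(c_J-p)\rangle|\le n^q\kappa$. On $Z_J$ we have $c_J-p=e$, so the integrand there is at least $e^2$. The rest of the integral comes from the sets $Z_K$ with $K\subsetneq J$, where the integrand has magnitude at most $2Wn^q|e|$. Writing $E_J=\mathbb E[e^2\mathbf 1_{Z_J}]$ and applying Cauchy–Schwarz,
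$$E_J\le n^q\kappa+2Wn^q\Big(\sum_{K\subsetneq J}E_K\Big)^{1/2}.$$

Let $A_r=\sum_{|J|\le r}E_J$ and $A_{-1}=0$. Summing over at most $2^q$ sets $J$ yields
$$A_r\le(2n)^q\big(\kappa+2W\sqrt{A_{r-1}}\big).$$
Set $\Lambda=3W(2n)^q$. We claim that $A_r\le\Lambda^2\kappa^{1/2^r}$. This is immediate for $r=0$. If it holds for $r-1$, then
$$A_r\le(2n)^q(1+2W\Lambda)\,\kappa^{1/2^r}\le\Lambda^2\kappa^{1/2^r}.$$
Since $A_q=\|e\|^2$, Equation 4 follows. ∎

**Insight:** Take $q=1$ and $\tau=0$, and let $h$ be a conjunction with violation count $t$. Because $th=0$, the residual satisfies $\langle h-p,tp\rangle=-\mathbb E[tp^2]$. The left side is a linear combination of correlations that the algorithm has checked, so it is zero. Thus $p$ vanishes wherever the conjunction is false, and then $\|h-p\|^2=\langle h-p,1-p\rangle=0$. The argument uses no property of $d$. The algorithm also never has to find $w$, since the tests are bilinear and checking pairs of coordinates checks every direction.

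**Lemma 3.4** *Let $U\subseteq\mathbb R^k$ have codimension at most $\Delta$. There are a set $Q$ of coordinates and vectors $b_j\in U\cap[-1,1]^k$, for $j\notin Q$, such that each $b_j$ has at most $\Delta+1$ nonzero entries and every $v\in U$ equals $\sum_{j\notin Q}v_jb_j$.*

**Proof** If $U=\mathbb R^k$, use the standard basis. Otherwise write $U=\ker N$, where $N$ has full row rank, and let $Q$ index the columns of a maximal square minor of largest magnitude. By Cramer's rule, every other column satisfies $N_j=\sum_{l\in Q}\alpha_{lj}N_l$ with $|\alpha_{lj}|\le1$. Set $b_j=\mathbf e_j-\sum_{l\in Q}\alpha_{lj}\mathbf e_l$. For $v\in U$, the vector $v-\sum_{j\notin Q}v_jb_j$ lies in $\ker N$ and is supported on $Q$, so it is zero. ∎

**Proof of Theorem 3.1** Set
$$\eta=\min\Big\{\sigma,\frac{\varepsilon}{4\sqrt k}\Big\},\qquad W=\frac{q\sqrt m}{\eta},\qquad\varepsilon'=\frac{\varepsilon}{2kB}.$$
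Let $\tau$ be the largest power of two with
$$\tau\le\frac1{4W^2}\Big(\frac{\varepsilon'}{3W(2n)^q}\Big)^{2^{q+1}}.$$
By Lemma 3.2, the output is $(2\tau,q)$-saturated for $z=M\phi$, even under the weakened form of A1.

Let $L$ and $U$ be the spans of the left and right singular vectors of $M$ with singular value at least $\eta$. Then $M^\top$ maps $L$ bijectively onto $U$, and $U$ has codimension at most $\Delta$.

Take the vectors $b_j$ of Lemma 3.4, and let $w_j\in L$ satisfy $M^\top w_j=b_j$. Then $\|w_j\|_1\le W$. The function $w_j\cdot z=b_j\cdot\phi$ involves at most $q$ conjunctions and is bounded by $q\le W$. Lemma 3.3 gives
$$\|w_j\cdot(z-g)\|\le\varepsilon'.$$
When $\Delta=0$ we have $b_j=\mathbf e_j$ and $\|w_j\|_2\le1/\sigma$, which proves Equation 3.

For Equation 2, split $\mathbf e_i=w'+w''$ with $w'\in L$ and $w''\perp L$. The vector $v=M^\top w'$ is the orthogonal projection of row $i$ of $M$ onto $U$, so $\|v\|_1\le kB$. Since $w'=\sum_{j\notin Q}v_jw_j$, we obtain $\|w'\cdot(z-g)\|\le\varepsilon/2$.

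Now put $h=w''\cdot z$ and $p=w''\cdot g$. We have $\|M^\top w''\|_2\le\eta$, so $|h|\le\eta\sqrt k$. Saturation gives $|\langle h-p,p\rangle|\le2\tau\|w''\|_1^2\le2m\tau$. Therefore
$$\|h-p\|^2=\|h\|^2-\|p\|^2-2\langle h-p,p\rangle\le\eta^2k+4m\tau\le\varepsilon^2/4.$$
The triangle inequality completes the proof. ∎

The deficit cannot be allowed to grow. Daniely and Vardi [2021] assume the existence of local pseudorandom generators with arbitrary polynomial stretch, in Goldreich's random-hypergraph form. Under this assumption they prove that, for every $r(n)\to\infty$, no polynomial-time algorithm PAC learns DNF formulas with $n$ variables and $r(n)$ terms, even improperly.

**Theorem 3.5** *Make the same assumption, and let $\Delta(n)\le n$ be efficiently computable and tend to infinity. No polynomial-time algorithm achieves Equation 2 on all instances with deficit $\Delta(n)$, even with $B=\sigma=1$ and noiseless targets.*

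**Proof** Let $F$ be a DNF formula with $\lfloor\log_2\Delta\rfloor$ terms. By inclusion–exclusion, $F$ is a combination of $\Delta$ conjunctions with weights in $\{-1,0,1\}$, allowing repetitions. Add the $n$ state bits as conjunctions and use the targets $y=(s,F(s))$. Then $k=n+\Delta$, and $M$ contains an $n\times n$ identity submatrix, so A2 holds. Thresholding the last prediction at $1/2$ gives a classifier for $F$ with error at most $4\varepsilon^2$. ∎

The hard instances have highly degenerate weights. Call $c\in\mathbb Q^k$ *generic* if $u\cdot c\ne0$ for every nonzero integer vector $u$ with $\|u\|_\infty\le R_k$, where $R_k=2^k(k+1)!$. If the coordinates of $c$ are independent and each is uniform on $2^b$ values, then $c$ fails to be generic with probability at most $(2R_k+1)^k2^{-b}$. An arbitrarily small perturbation with $O(k^2\log k+\log(1/\delta))$ random bits per weight therefore makes any vector generic with probability $1-\delta$.

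**Theorem 3.6** *Let $F=\sum_{j=1}^kc_j\phi_j$, where $c\in[-B,B]^k$ is generic and has bit length $b$. For every distribution $d$, an algorithm given exact examples $(s,F(s))$ runs in time $\mathrm{poly}(n,k,b,B,1/\varepsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, returns $\tilde F$ with $\|F-\tilde F\|\le\varepsilon$. It also returns a predictor $g$ with $k$ coordinates such that each $\phi_j$ satisfies $\|\phi_j-w_j\cdot g\|\le\varepsilon$ for some $w_j$ with $\|w_j\|_1\le2k$.*

**Proof** In Appendix A.

## 4 Results for Reinforcement Learning

We first return to batch policy evaluation. The targets may come from auxiliary rewards or from a known statistic $\psi:\mathcal S\to[-1,1]^m$ of the next state. Examples of $\psi$ are the state bits and their products of constant degree.

**Corollary 4.1** *Let rewards lie in $[-1,1]$. In each case below, the value functions can be estimated to error $\varepsilon$ in $\|\cdot\|$, with probability at least $1-\delta$, in time $\mathrm{poly}(n,k,m,B,1/\sigma,1/\varepsilon,1/\delta,1/(1-\gamma))$.*

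*(a) The data are independent trajectories started from any distribution $d$. They record $m$ reward signals with $(1-\gamma)(V_1,\dots,V_m)=M\phi$, where $M\in[-B,B]^{m\times k}$ satisfies A2 with constant deficit.*

*(b) The data are independent transitions $(s,r,s')$, with $s$ drawn from a steady state distribution $d$. There is one value function $V=c\cdot\phi$ with $\|c\|_\infty\le B$, and the targets $\psi(s')$ satisfy A1–A2 with the same $\phi$ and $\Delta=0$.*

**Proof** For (a), take as targets the discounted returns, multiplied by $1-\gamma$ and truncated after $\lceil\ln(1/\tau)/(1-\gamma)\rceil$ steps. Their bias is at most $\tau$, so Theorem 3.1 applies with accuracy $(1-\gamma)\varepsilon$.

For (b), Equation 3 provides, for any $\alpha>0$, a predictor $g$ and a vector $\theta^*$ with $\|V-\theta^*\cdot g\|\le\alpha$ and $\|\theta^*\|_2\le D=kB\sqrt m/\sigma$. Run TD(0) with features $g$ on $T$ fresh transitions, projecting onto the ball of radius $D$. Write $\delta_t$ for the TD error. The regret bound for online gradient descent [Zinkevich, 2003] gives
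$$\frac1T\sum_t\delta_t\,g(s_t)\cdot(\theta^*-\theta_t)\le\frac{\mathrm{poly}(m,D)}{\sqrt T}.$$

Put $e=V-\theta_t\cdot g$, $e^*=V-\theta^*\cdot g$ and $u=(I-\gamma P)e$. The conditional mean of the $t$th summand is $\langle u,e-e^*\rangle$. Stationarity of $d$ gives $\|e-u\|\le\gamma\|e\|$, so $2\langle u,e\rangle\ge\|u\|^2+(1-\gamma^2)\|e\|^2$. Also $2\langle u,e^*\rangle\le\|u\|^2+\alpha^2$. By convexity, the average iterate $\bar\theta$ satisfies
$$(1-\gamma^2)\,\mathbb E\|V-\bar\theta\cdot g\|^2\le\alpha^2+\mathrm{poly}(m,D)/\sqrt T.$$
Choose $\alpha$ and $T$ accordingly and apply Markov's inequality. ∎

Control is harder, because exploration keeps changing the distribution of states. This is where the distribution-free guarantee matters most.

Consider episodes of $H$ steps with $A$ actions, rewards in $[0,1]$, and an unknown initial distribution. Encode $x=(s,a)$ by the state bits and one indicator bit per action. Call the MDP *conjunctive* if each stage $h$ has $k$ unknown conjunctions $\phi_{h,j}(x)$ such that
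$$P_h(\cdot\mid x)=\sum_j\phi_{h,j}(x)\,\mu_{h,j}(\cdot),\qquad R_h(x)=\sum_j\theta_{h,j}\,\phi_{h,j}(x).$$
Here $|\theta_{h,j}|\le B$, and the $\mu_{h,j}$ are unknown signed measures with $\|\mu_{h,j}\|_1\le B$. They need not have compact descriptions. The agent interacts only by running episodes, and it observes the next state after every action.

**Theorem 4.2** *Suppose that each stage of a conjunctive MDP is known to satisfy one of two conditions:*

*(i) the matrix with columns $\int\psi\,d\mu_{h,j}$ has $k$ singular values that are at least $\sigma$;*

*(ii) the observed reward equals $R_h(x)$, and $\theta_h$ is generic with bit length at most $b$.*

*Then an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$, using time and episodes polynomial in $n,k,m,A,H,B,b,1/\sigma,1/\varepsilon$ and $\log(1/\delta)$.*

**Proof** In Appendix B.

**Insight:** With $\psi(s')=s'$, condition (i) says that the features have linearly independent effects on the mean of the next state. No reachability or coverage is assumed. Some condition on the weights is unavoidable: a one-step problem that rewards guessing the formula of Theorem 3.5 is a conjunctive MDP.

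## 5 Conclusions

Local search over products can find a conjunctive representation in polynomial time under every state distribution. It succeeds when it multiplies base features by its own predictions and has nearly as many independent targets as there are conjunctions. This yields efficient policy evaluation and control without enumerating a pool or calling an oracle.

The results have limits. The polynomials have large degree, and no experiments are reported. The learned features approximately span the conjunctions but are not themselves conjunctions. Theorem 3.6 needs exact labels, unlike Theorem 3.1. Whether one noisy target with perturbed weights can be learned in polynomial time under every distribution is not resolved here.

## A Proof of Theorem 3.6

The plan is to turn one exact target into $k$ targets by lattice reduction, in the spirit of Lagarias and Odlyzko [1985]. We use the LLL algorithm [Lenstra *et al.*, 1982]. In a nonzero integer lattice of rank at most $k+1$, it finds in polynomial time a nonzero vector within a factor $2^{k/2}$ of the shortest.

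**Lemma A.1** *Let $s^0,\dots,s^r$ be states such that $\phi(s^1),\dots,\phi(s^r)$ are linearly independent. From the labels $F(s^l)$ one can decide in polynomial time whether $\phi(s^0)$ lies in their span, and find its coefficients if it does.*

**Proof** Compute a basis of the lattice $\{\lambda\in\mathbb Z^{r+1}:\sum_l\lambda_lF(s^l)=0\}$. If the lattice is nonzero, run LLL.

Suppose $\phi(s^0)$ is in the span. Cramer's rule gives a nonzero lattice vector whose entries are minors of a binary matrix, and so have magnitude at most $k!$. LLL therefore returns a vector with $\|\lambda\|_1\le2^{k/2}(k+1)!\le R_k$.

Conversely, let $\lambda$ be any nonzero lattice vector with $\|\lambda\|_1\le R_k$. Then $u=\sum_l\lambda_l\phi(s^l)$ satisfies $u\cdot c=0$ and $\|u\|_\infty\le R_k$. Genericity forces $u=0$. Independence gives $\lambda_0\ne0$, and the coefficients are $-\lambda_l/\lambda_0$. ∎

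Draw a sample. Using Lemma A.1, select sampled states $s^1,\dots,s^r$ whose feature vectors form a basis for the span of all sampled feature vectors. Compute for each sampled state the coefficients in
$$\phi(s)=\sum_{l=1}^rY_l(s)\,\phi(s^l).$$

Whenever $|Y_l(s)|>2$, replace $s^l$ by $s$ and recompute. This is the spanner procedure of Awerbuch and Kleinberg [2004]. Restricted to $r$ fixed independent coordinates, the basis has a determinant of magnitude between $1$ and $k!$. Each replacement more than doubles it, so at most $\log_2k!$ replacements occur.

Let $y=Y/2$, padded with zeros to length $k$. On the sample, $y\in[-1,1]^k$ and $\phi_j=w_j\cdot y$, where $w_j\in\{0,2\}^k$ has entries $2\phi_j(s^l)$.

Run Joint-iFDD with $q=1$ on the empirical distribution, computing correlations exactly. The proof of Lemma 3.3 uses its hypotheses only on the support of the distribution. With $W=2k$ and an inverse polynomial $\tau$, it makes the empirical mean of $(\phi_j-w_j\cdot g)^2$ at most $\alpha^2/2$, where $\alpha=\varepsilon/(kB)$.

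The output consists of at most $4k/\tau^2$ updates, each chosen from $2k(k+1)(2n+1)$ possibilities. There are $3^n$ conjunctions and $2^k$ possible vectors $w_j$. The logarithm of the number of triples $(g,\phi_j,w_j)$ is thus polynomial and independent of the sample size. Each squared error is at most $(2k+1)^2$. By Hoeffding's inequality and a union bound, a polynomial sample gives $\|\phi_j-w_j\cdot g\|\le\alpha$ for every $j$.

Finally, return $\tilde F=\sum_l2F(s^l)\,g_l$. This equals $\sum_jc_j(w_j\cdot g)$, so its error is at most $kB\alpha=\varepsilon$. ∎

## B Proof of Theorem 4.2

The exploration scheme combines the optimism of R-max [Brafman and Tennenholtz, 2002] with the one-step-back argument for low-rank MDPs [Agarwal *et al.*, 2020; Uehara *et al.*, 2022]. Theorems 3.1 and 3.6 take the place of the oracle.

Under any distribution of $x$ that can be sampled at stage $h$, those theorems supply a predictor $g_h$ that makes every $\|\phi_{h,j}-w_{h,j}\cdot g_h\|$ as small as desired. Here $\|w_{h,j}\|_1\le W_0=\max\{\sqrt m/\sigma,2k\}$, and $g_h$ has at most $m_0=\max\{m,k\}$ coordinates. Put $D=kBHW_0$. The parameters $T\ge2$, $C\ge1$ and $\alpha\le1/A$ are chosen below.

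**Algorithm.** Maintain a list of policies, initially containing the uniform policy. In each of $T$ rounds, let $\nu_h$ be the law of $x_h$ obtained by following a uniformly chosen listed policy and acting uniformly at stage $h$. Define $\nu_h'$ likewise, with uniform actions at stages $h-1$ and $h$, and let $\nu_1'=\nu_1$. Each round has three steps, all using fresh episodes.

**1.** Learn $g_h$ under $(\nu_h+\nu'_h)/2$, accurately enough that
$$E_h=B\sum_j|\phi_{h,j}-w_{h,j}\cdot g_h|$$
has norm at most $\alpha$ under both distributions.

**2.** With $\lambda=(\alpha/2D)^2$, compute a symmetric estimate $\Sigma_h$ of $\lambda I+\mathbb E_{\nu_h}[g_hg_h^\top]$ with operator norm error at most $\lambda/2$. Call $x$ *known* at stage $h$ if $g_h(x)^\top\Sigma_h^{-1}g_h(x)\le C^2$.

**3.** Work backward from $V_{H+1}=0$, writing $G_h=R_h+P_hV_{h+1}$. By least squares over $\|w\|_2\le D$, find $\hat w_h$ for which $\|\hat w_h\cdot g_h-G_h\|_{\nu_h}$ is within $\alpha$ of its minimum. At known $x$, let $Q_h(x)$ be $\hat w_h\cdot g_h(x)$ clipped to $[0,H-h+1]$. At unknown $x$, let $Q_h(x)=H-h+1$. Set $V_h(s)=\max_aQ_h(s,a)$, and add the greedy policy $\hat\pi$ to the list.

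At the end, estimate the value of each listed policy to within $\varepsilon/4$ and return the best. All variables are polynomially bounded, so polynomial samples make every step succeed with total probability at least $1-\delta$. Assume that they do.

**Known pairs.** The matrix $\Sigma_h$ lies between $1/2$ and $3/2$ times the matrix it estimates. Markov's inequality gives
$$\nu_h(\text{unknown})\le2m_0/C^2.\tag{6}$$
For known $x$ and $\|w\|_2\le2D$, Cauchy–Schwarz gives
$$|w\cdot g_h(x)|\le2C\big(\alpha+\|w\cdot g_h\|_{\nu_h}\big).\tag{7}$$

The function $G_h$ is a combination of the $\phi_{h,j}$ with weights of magnitude at most $BH$. Hence some $w^*$ with $\|w^*\|_2\le D$ satisfies $|w^*\cdot g_h-G_h|\le HE_h$ everywhere. It follows that $\|(\hat w_h-w^*)\cdot g_h\|_{\nu_h}\le(2H+1)\alpha$. Write $e_h=\min\{1,E_h\}$. Equation 7 and the trivial bound $|Q_h-G_h|\le H$ show that, at known $x$,
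$$|Q_h(x)-G_h(x)|\le8CH\alpha+He_h(x).\tag{8}$$

**Feature errors under other policies.** For $h<H$, let $F(s)=\max_ae_{h+1}(s,a)$. Accuracy under $\nu'_{h+1}$ gives $\mathbb E_{\nu_h}[P_hF]\le A\alpha$. Since $0\le P_hF\le1$, we have $\|P_hF\|_{\nu_h}\le\sqrt{A\alpha}$.

Some $w$ with $\|w\|_2\le D$ satisfies $|w\cdot g_h-P_hF|\le E_h$. Equation 7 and $P_hF\le1$ then give, at known $x$,
$$P_hF(x)\le e_h(x)+\beta,\qquad\beta=6C\sqrt{A\alpha}.$$

Run any policy $\pi$, and let $\omega$ be the first stage with an unknown pair, or $H+1$ if there is none. Put $b_h=\mathbb E^\pi[e_h(x_h)\mathbf 1\{\omega\ge h\}]$. Then $b_1\le A\alpha\le\beta$ and $b_{h+1}\le b_h+\beta$. With Equation 8,
$$\mathbb E^\pi\sum_{h<\omega}|Q_h-G_h|(x_h)\le\xi,\qquad\xi=8CH^2\alpha+H^3\beta.\tag{9}$$

**Optimism.** Let $J(\pi)$ be the expected return. For every policy, telescoping gives
$$\mathbb E^\pi\Big[\sum_{h<\omega}r_h+V_\omega(s_\omega)\Big]-\mathbb EV_1(s_1)=\mathbb E^\pi\sum_{h<\omega}\big(G_h(x_h)-V_h(s_h)\big).$$
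The value $V_\omega(s_\omega)=H-\omega+1$ bounds the remaining reward, and $V_h(s_h)\ge Q_h(x_h)$. So an optimal policy satisfies $J(\pi^*)\le\mathbb EV_1+\xi$. Under $\hat\pi$ we have $V_h(s_h)=Q_h(x_h)$, and therefore
$$J(\pi^*)-J(\hat\pi)\le2\xi+H\,\mathbb P^{\hat\pi}(\omega\le H).\tag{10}$$

**Number of rounds.** Set $\rho=\varepsilon/(4H^2)$ and $C^2=2Am_0T/\rho$, and choose an inverse polynomial $\alpha$ with $\xi\le\varepsilon/8$. Say that a round *fails* if $\hat\pi$ is not $\varepsilon/2$-optimal.

By Equation 10, a failing round has a stage $h$ at which $\hat\pi$ enters, with probability at least $\rho$, the set $X$ of states having an unknown action. By Equation 6, the uniform mixture of the previously listed policies enters $X$ with probability at most $\rho/T$. Their individual probabilities thus sum to at most $\rho$. Also $h>1$, because all policies share the initial distribution.

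For any policy,
$$\mathbb P^\pi(s_h\in X)=v^\pi\cdot u,\qquad v^\pi=\mathbb E^\pi[\phi_{h-1}(x_{h-1})],\qquad u_j=\mu_{h-1,j}(X).$$
Here $\|v^\pi\|_2^2\le k$ and $\|u\|_2^2\le kB^2$. Charge the round to stage $h$, and let
$$\Gamma=\frac{\rho^2}{kB^2}I+\sum_\pi v^\pi(v^\pi)^\top,$$
where the sum runs over the greedy policies of earlier rounds charged to $h$. Then $u^\top\Gamma u\le2\rho^2$, while $v^{\hat\pi}\cdot u\ge\rho$. By Cauchy–Schwarz, $(v^{\hat\pi})^\top\Gamma^{-1}v^{\hat\pi}\ge1/2$. Each charge therefore multiplies $\det\Gamma$ by at least $3/2$.

If a stage is charged $N$ times, then
$$(3/2)^N\le(1+Nk^2B^2/\rho^2)^k,$$
so $N\le N_0$ for some $N_0=O(k\log(kB/\rho))$. With $T=HN_0+1$, some round does not fail, and the returned policy is $\varepsilon$-optimal. ∎

## References

E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In *NeurIPS*, 2021.

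A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*, 2020.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3, 2002.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

R. Ge, R. Kuditipudi, Z. Li, and X. Wang. Learning two-layer neural networks with symmetric inputs. In *ICLR*, 2019.

A. Geramifard, T. Walsh, N. Roy, and J. How. Batch-iFDD for representation expansion in large MDPs. In *UAI*, 2013.

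N. Golowich, A. Moitra, and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. In *STOC*, 2024.

P. Gopalan, M. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. In *COLT*, 2022.

B. Hao, Y. Duan, T. Lattimore, C. Szepesvári, and M. Wang. Sparse feature selection makes batch reinforcement learning more sample efficient. In *ICML*, 2021.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 68(2), 2004.

M. Kocaoglu, K. Shanmugam, A. Dimakis, and A. Klivans. Sparse polynomial learning and graph sketching. In *NIPS*, 2014.

J. Lagarias and A. Odlyzko. Solving low-density subset sum problems. *JACM*, 32(1), 1985.

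A. Lenstra, H. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 1982.

C. Painter-Wakefield and R. Parr. Greedy algorithms for sparse reinforcement learning. In *ICML*, 2012.

R. Schapire and L. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. *JCSS*, 52(2), 1996.

R. Sutton, J. Modayil, M. Delp, T. Degris, P. Pilarski, A. White, and D. Precup. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. In *AAMAS*, 2011.

M. Uehara, X. Zhang, and W. Sun. Representation learning for online and offline RL in low-rank MDPs. In *ICLR*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
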